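\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\fl}{\mathsf{f}}
\newcommand{\bk}{\mathsf{b}}

\title{Ancestor extinction in Sequential Monte Carlo samplers\\ with inherited weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, whatever its weights, a Sequential Monte Carlo (SMC) sampler with $S$ particles and multinomial resampling has on average at most $7\sqrt{S\log S}$ more surviving ancestors than the sampler with uniform weights. This error term is optimal up to logarithmic factors. So is the resulting range, about $\sqrt S$ generations, in which uniform weights are asymptotically the best case.
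\end{abstract}

\noindent\emph{Keywords:} Sequential Monte Carlo, genealogies, branching processes, redistricting.

\section{Introduction}

This note concerns the loss of ancestors in SMC samplers such as the one designed by McCartan and Imai \cite{MI} for redistricting. To draw $S$ partitions of a graph into $k$ districts, that sampler starts from $S$ partial plans with one district each and performs $n=k-2$ resampling steps. Each step makes $S$ new partial plans by choosing weighted random parents in the previous generation and adding a district. Cannon, DeFord and Duchin \cite{CDD} record the parent choices in a \emph{descendancy diagram}. They call a node \emph{active} if it has a descendant in the last generation, and they call the active nodes of the first generation \emph{surviving ancestors}. When there are few of these, the same districts recur throughout the sample.

Let $A(S,k)$ be the expected number of surviving ancestors when parents are chosen uniformly. The main result of \cite{CDD}, their Proposition~2.3, is the bound\footnote{The subscript is written as $k$ in \cite{CDD}. The induction there advances it once per resampling step, so we write $n=k-2$. All logarithms in this note are natural.}
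\begin{equation}\label{eq:CDD}
A(S,k)\le a_nS,\qquad\text{where } a_0=1,\quad a_{j+1}=1-(1-1/S)^{a_jS}.
\end{equation}
The right side is about $2S/k$ for $1\ll k\ll S$. A one-step comparison, their Lemma~2.6, carries the bound over to non-uniform weights that are fixed in advance.

In the actual sampler, weights are \emph{inherited}. The weight of a partial plan, and the chance that it can be extended at all, depend on the districts it received from its parent. Knowing that a node is active then gives information about its parent, and the induction behind \eqref{eq:CDD} is no longer available. We extend \eqref{eq:CDD} to this setting with no assumption on the weights or the graph, and we find where the extension stops being valid.

\subsection{Motivating questions}

Question~3 of \cite{CDD} asks how weights and graph topology aggravate the concentration of ancestry. A prior issue is whether they could ever relieve it. Let $A^*(S,k)$ be the supremum of the expected number of surviving ancestors over all samplers with inherited weights, as defined in Section~\ref{sec:setup}. Uniform weights are a special case, so $A^*(S,k)\ge A(S,k)$.

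\begin{question}[Inherited weights]
By how much can $A^*(S,k)$ exceed $A(S,k)$?
\end{question}

\begin{question}[Range of validity]
For how many generations do uniform weights remain the best case, to first order?
\end{question}

We answer both questions up to logarithmic factors.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For all $S\ge2$ and $k\ge2$,
\[
A^*(S,k)\le A(S,k)+7\sqrt{S\log S}.
\]
In particular, $A^*(S,k)/A(S,k)\to1$ as $S\to\infty$ if $k=o\bigl(\sqrt{S/\log S}\bigr)$.
\item[(ii)] There is an absolute constant $c>0$ such that, for all large $S$,
\[
\sup_k\,\bigl(A^*(S,k)-A(S,k)\bigr)\ge \frac{c\sqrt S}{\log^{7/2}S}.
\]
Moreover, $A^*(S,k)/A(S,k)\to\infty$ if $k\le S$ and $k/(\sqrt S\log^{7/2}S)\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) comes with an exponential tail bound, given in Theorem~\ref{thm:upper}.

With uniform weights the diagram is a Wright--Fisher genealogy, or equivalently a composition of random mappings. Zubkov and Serov \cite{ZS} give two-sided estimates for the mean image size of a subset under such compositions. For inherited weights, the closest work is that of Jacob, Murray and Rubenthaler \cite{JMR}. They give a bound of the form $n+CS\log S$ for the expected total number of active nodes, assuming that the weights are bounded above and away from zero, with $C$ depending on those bounds. They also suggest, without proof, that equal weights maximize this expectation. Koskela, Jenkins, Johansen and Span\`o \cite{KJJS} obtain Kingman's coalescent as the limit for a fixed number of lineages, under conditions that they verify for strongly mixing models. They also explain how inheritance invalidates the usual backward transition formulas. Our upper bound needs neither bounded weights nor mixing. This matters in redistricting, where a partial plan never forgets a district and may be impossible to extend.

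\section{Structure of descendancy diagrams with inherited weights}

This section proves Theorem~\ref{thm:main}(i). After defining the model, we locate $A(S,k)$ to within $1$. We then prove an exponential inequality for branching processes with Poisson offspring, and transfer it to the sampler by showing that all interaction between the $S$ families can be read from $n$ of them.

\subsection{Setup}\label{sec:setup}

We number generations $0,1,\dots,n$ in the order in which they are made, which reverses the convention of \cite{CDD}. A \emph{sampler with inherited weights} is given by a standard Borel space $E$ of \emph{types} and nonnegative kernels $Q_1,Q_2,\dots$ on $E$. The total mass $Q_t(x,E)\in[0,\infty)$ is the \emph{weight} of type $x$ at step $t$. Generation $0$ has $S$ nodes, whose types may have any joint law. Given the past, the $S$ nodes of generation $t$ are independent, and each has parent $v$ and type in $dy$ with probability
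\begin{equation}\label{eq:model}
\frac{Q_t(x_v,dy)}{\sum_{v'}Q_t(x_{v'},E)}.
\end{equation}
Here $v$ and $v'$ range over generation $t-1$, and $x_v$ is the type of $v$. If the denominator vanishes, the run dies and all later generations are empty. This is the Feynman--Kac particle system with multinomial resampling \cite{DM}. The kernels may depend on $S$ and $k$.

Let $A_n$ be the number of nodes of generation $0$ with a descendant in generation $n$. It is non-increasing in $n$, and $A^*(S,k)$ is the supremum of $\E[A_{k-2}]$ over all such samplers.

\begin{example}[Redistricting]
Consider Algorithm~2 of \cite{MI} on any graph, with its tuning parameters fixed in advance. Take a type to be a partial plan with its districts listed in order. This determines its resampling weight $w(x)$. The algorithm picks a parent with probability proportional to $w$, proposes a split, and rejects the split if it is unbalanced. It repeats this until $S$ proposals have been accepted. Let $K_t(x,y)$ be the probability that a proposal from $x$ equals $y$ and is accepted. Then the accepted draws are independent with law \eqref{eq:model}, where $Q_t(x,y)=w(x)K_t(x,y)$. Bottlenecks in the graph appear as types for which $K_t(x,E)$ is small or zero. A final resampling of the finished plans can only remove ancestors.
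\end{example}

\subsection{Uniform weights}

As in \cite{CDD}, put $b_0=1$ and $b_{j+1}=1-e^{-b_j}$. Since $\frac1b+\frac12\le\frac1{1-e^{-b}}\le\frac1b+1$ for $b>0$, induction gives
\begin{equation}\label{eq:b}
\frac1{n+1}\le b_n\le\frac2{n+2}.
\end{equation}
The first inequality below was observed numerically in \cite{CDD}. It follows from a standard comparison of generating functions.

\begin{lemma}\label{lem:uniform}
For $S\ge2$ and $n=k-2\ge0$, we have $b_nS\le A(S,k)\le a_nS\le b_nS+1$.
\end{lemma}

\begin{proof}
Let $Z_t$ count the descendants in generation $t$ of one given node of generation $0$. Given $Z_t$, the variable $Z_{t+1}$ is binomial with parameters $S$ and $Z_t/S$. With $0^0=1$, it follows that
\[
\E\bigl[(1-b_j)^{Z_{t+1}}\mid Z_t\bigr]=(1-b_jZ_t/S)^S\le e^{-b_jZ_t}=(1-b_{j+1})^{Z_t}.
\]
Iterating gives $\P(Z_n=0)=\E[(1-b_0)^{Z_n}]\le1-b_n$, which proves the first inequality. The second is \eqref{eq:CDD}.

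For the third, we show that $a_jS\le1+(S-1)b_j$. This holds for $j=0$. If it holds for $j$, then $(1-1/S)^{S-1}\ge e^{-1}$ gives $1-a_{j+1}\ge(1-1/S)e^{-b_j}=(1-1/S)(1-b_{j+1})$. This is the claim for $j+1$.
\end{proof}

\subsection{Branching with fixed deadlines}

Starting from a root of given type, build a random tree $T$ of height $n$ as follows. The children of a node of type $x$ in generation $t-1$ are the points $(s,y)$ of a Poisson process on $(0,\infty)\times E$ with intensity $ds\,Q_t(x,dy)$. We call $s$ the \emph{birth time} of the child, and $y$ is its type. Given their types, different nodes reproduce independently.

For a vector of \emph{deadlines} $\tau\in[0,\infty)^n$, we retain the root, and we retain a node of generation $t$ if its parent is retained and its birth time is at most $\tau_t$. Let $Z_t(T,\tau)$ be the number of retained nodes in generation $t$. Almost surely it is finite for all $\tau$.

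The next lemma weighs the survival of such a tree against its size. Its constants do not depend on the kernels or the deadlines.

\begin{lemma}[Cost of survival]\label{lem:cost}
For each $n\ge0$ and $\kappa>0$ there are numbers $c_0,\dots,c_n\ge0$, depending only on $n$ and $\kappa$ and with sum $\kappa b_n$, such that
\[
\Phi(T,\tau):=\bigl(1+\kappa\one\{Z_n(T,\tau)>0\}\bigr)\exp\Bigl(-\sum_{t=0}^nc_tZ_t(T,\tau)\Bigr)
\]
satisfies $\E[\Phi(T,\tau)]\le1$ for all kernels, all root types and all deterministic $\tau$.
\end{lemma}

\begin{proof}
We induct on $n$, for all $\kappa$ at once. For $n=0$, take $c_0=\kappa$ and use $(1+\kappa)e^{-\kappa}\le1$.

To pass from $n$ to $n+1$, put $\beta=b_n$ and $\kappa'=\kappa e^{-\beta}$. Let $c_1,\dots,c_{n+1}$ be the numbers belonging to $(n,\kappa')$, and let
\[
c_0=\kappa(1-e^{-\beta}-\beta e^{-\beta})\ge0 .
\]
The sum of all of them is $c_0+\kappa'\beta=\kappa b_{n+1}$. The concave function $y\mapsto\kappa(1-e^{-y})$ lies below its tangent at $\beta$, which says that
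\begin{equation}\label{eq:tangent}
\kappa(1-e^{-y})\le c_0+\kappa'y\qquad(y\ge0).
\end{equation}

The root has a Poisson number of retained children, with some mean $\lambda<\infty$, and their subtrees are independent and identically distributed. Let $Z'_1=1,Z'_2,\dots,Z'_{n+1}$ be the retained generation sizes of one such subtree. Put
\[
H=\exp\Bigl(-\sum_{t=1}^{n+1}c_tZ'_t\Bigr),\qquad g=\E[H],\qquad f=\E\bigl[H\one\{Z'_{n+1}>0\}\bigr].
\]
Applying the inductive hypothesis conditionally on the type of the child gives $g+\kappa'f\le1$.

The product of the variables $H$ over all retained children has expectation $e^{-\lambda(1-g)}$. Restricted to the event that no subtree reaches generation $n+1$, it has expectation $e^{-\lambda(1-g+f)}$. Therefore
\[
\E[\Phi(T,\tau)]=e^{-c_0-\lambda(1-g)}\bigl(1+\kappa(1-e^{-\lambda f})\bigr)
\le\exp\bigl(-c_0-\kappa'\lambda f+\kappa(1-e^{-\lambda f})\bigr).
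\]
By \eqref{eq:tangent} with $y=\lambda f$, this is at most $1$.
\end{proof}

\subsection{Non-uniform weights}

The sampler can be obtained from $S$ independent trees by choosing the deadlines so that each generation has $S$ retained nodes. Representations of this kind are classical \cite{KM,AK}. The difficulty is that these deadlines depend on the trees, and with arbitrary weights they can vary over arbitrarily many scales. We deal with this by the sample compression argument of Littlestone and Warmuth \cite{LW}. The deadlines can be reconstructed exactly from at most $n$ of the trees and a short list of integers.

\begin{theorem}[Ancestor extinction for arbitrary weights]\label{thm:upper}
Let $S\ge2$ and $n\ge1$. Every sampler with inherited weights satisfies
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\theta(A_n-n)}\bigr]\le S^{2n}\exp\bigl((e^\theta-1)b_nS\bigr)\qquad(\theta>0).
\end{equation}
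Consequently, for $x\ge0$ and $y=2n\log S+x$,
\begin{equation}\label{eq:tail}
\P\Bigl(A_n\ge b_nS+n+\sqrt{2b_nSy}+\frac y3\Bigr)\le e^{-x},
\end{equation}
and
\begin{equation}\label{eq:mean}
\E[A_n]\le b_nS+7\sqrt{S\log S}.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the types in generation $0$, and let $T_1,\dots,T_S$ be independent trees with these root types.

\emph{Embedding.} We define random deadlines $\tau^*$ recursively. Suppose $\tau_1^*,\dots,\tau_{t-1}^*$ have been chosen. List the children of all retained nodes of generation $t-1$, over all $S$ trees, in order of birth time. Given the first $t-1$ levels of the trees, these births form a Poisson process whose rate is the denominator of \eqref{eq:model}. If the rate is positive, the pairs (parent, type) attached to successive births are independent with law \eqref{eq:model}, and we let $\tau_t^*$ be the $S$th birth time. If the rate is zero there are no births, and we let $\tau^*_t=0$. The retained forest then has the law of the sampler's diagram, so we may take
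\[
A_n=\sum_{i=1}^S\one\{Z_n(T_i,\tau^*)>0\},\qquad\text{with}\quad \sum_{i=1}^SZ_t(T_i,\tau^*)\le S\quad(0\le t\le n).
\]

\emph{Encoding.} A \emph{code} is a sequence $\gamma=((i_1,r_1),\dots,(i_n,r_n))$ with all entries in $\{1,\dots,S\}$. There are $S^{2n}$ codes. A code determines deadlines $\tau^\gamma$ recursively. Take the nodes of generation $t-1$ in the single tree $T_{i_t}$ that are retained under $\tau^\gamma_1,\dots,\tau^\gamma_{t-1}$. Let $\tau^\gamma_t$ be the $r_t$th smallest birth time among their children, or $0$ if there is no such birth. For fixed $\gamma$, the vector $\tau^\gamma$ is a function of the trees indexed by $I(\gamma)=\{i_1,\dots,i_n\}$.

Almost surely, $\tau^*=\tau^\gamma$ for some code $\gamma$. Indeed, if $\tau^*_t>0$, let $T_{i_t}$ be the tree in which the $S$th birth of step $t$ occurs, and let $r_t=Z_t(T_{i_t},\tau^*)$. That birth is the $r_t$th one of step $t$ within its own tree. If $\tau^*_t=0$, let $(i_t,r_t)=(1,1)$. Induction on $t$ now gives $\tau^\gamma_t=\tau^*_t$.

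\emph{Summing over codes.} Take $\Phi$ from Lemma~\ref{lem:cost} with $\kappa=e^\theta-1$. Suppose $\tau^\gamma=\tau^*$. At most $n$ surviving ancestors lie in $I(\gamma)$, and the other trees together have at most $S$ retained nodes in each generation. Since the $c_t$ are nonnegative with sum $\kappa b_n$,
\[
\prod_{i\notin I(\gamma)}\Phi(T_i,\tau^\gamma)\ge e^{\theta(A_n-n)}\,e^{-\kappa b_nS}.
\]
Hence, almost surely,
\[
e^{\theta(A_n-n)}\le e^{\kappa b_nS}\sum_\gamma\ \prod_{i\notin I(\gamma)}\Phi(T_i,\tau^\gamma),
\]
where the sum is over all codes. Fix a code and condition on the trees indexed by $I(\gamma)$. Then $\tau^\gamma$ is deterministic, while the remaining trees are independent and keep their original laws. By Lemma~\ref{lem:cost}, each term of the sum has expectation at most $1$. This proves \eqref{eq:mgf}.

\emph{Tail and mean.} Put $\mu=b_nS$. For $0<\theta<3$, we have $e^\theta-1-\theta\le\theta^2/(2-2\theta/3)$, so
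\[
\log\E\bigl[e^{\theta(A_n-n-\mu)}\bigr]\le2n\log S+\psi(\theta),\qquad \psi(\theta)=\frac{\mu\theta^2}{2(1-\theta/3)}.
\]
With $s=1/\theta-1/3$, the quantity $(y+\psi(\theta))/\theta$ equals $y/3+ys+\mu/(2s)$. Its minimum over $s>0$ is $y/3+\sqrt{2\mu y}$. Markov's inequality at the minimizing $\theta$ gives \eqref{eq:tail}. Jensen's inequality, with $y=2n\log S$, gives
\begin{equation}\label{eq:finer}
\E[A_n]\le b_nS+n+\sqrt{4nb_nS\log S}+\tfrac23n\log S.
\end{equation}

Since \eqref{eq:mean} is trivial for $S=2$, assume $S\ge3$ and put $n_0=\lfloor\sqrt{S/\log S}\rfloor\ge1$. For $n\le n_0$, we use $nb_n\le2$ to bound the last three terms of \eqref{eq:finer} by
\[
\bigl(1+\sqrt8+\tfrac23\bigr)\sqrt{S\log S}\le5\sqrt{S\log S}.
\]
For $n>n_0$, monotonicity and \eqref{eq:b} give
\[
\E[A_n]\le\E[A_{n_0}]\le\frac{2S}{n_0+2}+5\sqrt{S\log S}\le7\sqrt{S\log S}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
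The case $k=2$ is trivial. For $k\ge3$, combine \eqref{eq:mean} with $b_nS\le A(S,k)$. Since $A(S,k)\ge S/k$ by Lemma~\ref{lem:uniform} and \eqref{eq:b}, the ratio $A^*(S,k)/A(S,k)$ lies between $1$ and $1+7k\sqrt{(\log S)/S}$.
\end{proof}

The theorem allows any initial types, so it can be applied from any generation onward. This gives bounds on repetition. Following Question~2 of \cite{CDD}, let $G(D,j)$ be the largest number of final plans in a diagram $D$ that share a set of $j$ districts.

\begin{corollary}[Extent of repetition]\label{cor:rep}
Consider the redistricting sampler of Section~\ref{sec:setup}, on any graph and with any weights. The expected number of distinct districts in its $S$ plans is at most
\[
S+2S\log k+7k\sqrt{S\log S}.
\]
If the run completes almost surely, then for $1\le j\le k-1$,
\[
\E[G(D,j)]\ge\Bigl(\frac2{k-j+1}+7\sqrt{\frac{\log S}S}\Bigr)^{-1}.
\]
\end{corollary}

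\begin{proof}
Let $M_t$ be the number of active nodes in generation $t$. Conditioning on that generation and using \eqref{eq:mean} and \eqref{eq:b} gives $\E[M_t]\le2S/(k-t)+7\sqrt{S\log S}$. Each active node contributes one district, and each final plan has one further district made of the leftover area. So there are at most $S+\sum_{t=0}^{k-2}M_t$ distinct districts, which gives the first bound. Plans with a common ancestor in generation $j-1$ share $j$ districts. Hence $G(D,j)\ge S/M_{j-1}$, and Jensen's inequality gives the second bound.
\end{proof}

\section{Limits of the comparison with uniform weights}

One might suspect that the term $\sqrt{S\log S}$ is an artifact of the sum over codes. The following construction shows that it is nearly necessary. The weight of a node cannot depend on the size of its family. Even so, competition for the $S$ places in a generation lets almost $\sqrt S$ families regulate their own sizes at the same time.

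\begin{example}[Self-balancing sampler]
Let $S$ be large, and let $1\le m\le\sqrt S$ be an integer. Put
\[
\eta=10^{-4},\quad L=\lceil\eta^{-4}\log S\rceil,\quad u=\frac\eta m,\quad h=\frac{L^2}S,\quad B=\Bigl\lfloor\frac S{mL}\Bigr\rfloor,\quad R_j=2^jL^3,
\]
and let $\ell$ be the largest $j$ with $R_j\le S$. The types are a \emph{reservoir} $0$, \emph{colors} $1,\dots,m$, and four auxiliary types: \emph{probe} $\pr$, \emph{signal} $\sg$, \emph{filler} $\fl$ and \emph{bank} $\bk$. The initial types are independent. Each color has probability $u$, and the reservoir has probability $1-\eta$.

The \emph{default} kernel has $Q(y,y)=1$ for $y\in\{0,1,\dots,m,\pr,\bk\}$, and all its other entries are zero. The steps below change only the entries shown.
\[
\begin{array}{l|l}
\text{step}&\text{changed entries}\\ \hline
\text{open}(i)&Q(i,\pr)=h/u\\
\text{emit}(j)&Q(\pr,\sg)=2^{-j}L^{-2}\\
\text{flood}(j)&Q(\sg,\fl)=SR_j\\
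\text{close}&Q(\pr,\pr)=0,\quad Q(\pr,\bk)=eu/(Lh)\\
\text{replace}(i)&Q(i,i)=Q(\bk,\bk)=0,\quad Q(\bk,i)=1
\end{array}
\]
A \emph{trial} for color $i$ is the sequence
\[
\text{open}(i),\ \text{emit}(1),\ \text{flood}(1),\ \dots,\ \text{emit}(\ell),\ \text{flood}(\ell),\ \text{close}.
\]
The \emph{block} for color $i$ consists of $L$ such trials followed by replace$(i)$. A \emph{cycle} consists of the blocks for colors $1,\dots,m$, which form its \emph{working phase}, followed by $B$ default steps. The sampler repeats this deterministic schedule of kernels indefinitely.
\end{example}

Here is the idea. Suppose color $i$ has about $xuS$ nodes, with $x$ of order $1$. A trial creates about $xL^2$ probes, and with probability about $e^{-x}$ they never emit a signal. In that case they add about $exuS/L$ nodes to the bank. If a signal does appear, filler takes up most of the next generation. This barely disturbs the proportions of the colors, but it usually eliminates the few probes. Any probes that escape are overrepresented afterward, so they set off a larger flood.

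The block therefore replaces $x$ by about $xe^{1-x}$. This is Ricker's map \cite{Ricker}, which sends $[1/2,2]$ into its interior. Correcting all the colors takes about $m$ steps, while random drift needs about $S/m$ steps to change their sizes, up to logarithms in both cases. The corrections can keep up until $m$ approaches $\sqrt S$. The following precise statement is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:balance}
There is an absolute constant $C$ such that, for all large $S$, all $1\le m\le\sqrt S$ and all $n$, the self-balancing sampler satisfies
\[
\P(A_n\le m)\le C\Bigl(\frac{m^2\log^6S}S+\frac{nm^3\log^7S}{S^2}\Bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $\delta\in(0,1)$ with $C(\delta^2+\delta^3)\le1/2$. For $\sqrt S\log^2S\le k\le S$, let
\[
m=\Bigl\lfloor\delta\Bigl(\frac{S^2}{k\log^7S}\Bigr)^{1/3}\Bigr\rfloor .
\]
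Then $1\le m\le\delta\sqrt S/\log^3S$ for large $S$, so Proposition~\ref{prop:balance} gives $A^*(S,k)\ge(m+1)/2$. Lemma~\ref{lem:uniform} and \eqref{eq:b} give $S/k\le A(S,k)\le3S/k$. Hence
\[
\frac{A^*(S,k)}{A(S,k)}\ge\frac\delta6\Bigl(\frac{k^2}{S\log^7S}\Bigr)^{1/3}.
\]
This proves the statement about the ratio. Now take $k=\lceil K\sqrt S\log^{7/2}S\rceil$, where the constant $K$ is large enough to make the right side at least $2$. Then $A^*(S,k)-A(S,k)\ge A(S,k)\ge S/k$, which proves the statement about the difference.
\end{proof}

\begin{remark}
Zero weights are not essential. Add $\varepsilon>0$ to every entry of every kernel. For fixed $S$ and $n$ there are finitely many histories in which the original run does not die, and the probability of each is continuous at $\varepsilon=0$. So Theorem~\ref{thm:main}(ii) remains true if the supremum is restricted to strictly positive kernels on finite type spaces.
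\end{remark}

\section{Discussion}

The uniform diagrams of \cite{CDD} are used there as an optimistic benchmark for the actual sampler. Theorem~\ref{thm:main} justifies that use, to first order, when $S$ is large compared with $k^2\log k$.

\subsection*{Better weights cannot remove repetition.}
For $k=o(\sqrt{S/\log S})$, no choice of weights, proposals or graph leaves more than $(2+o(1))S/k$ surviving ancestors on average. A remedy has to leave the class \eqref{eq:model}, for instance by changing the resampling scheme, or else has to redraw districts after they are inherited.

The total number of active nodes behaves similarly. Its mean is at least $S\log k$ under uniform weights, by Lemma~\ref{lem:uniform} and \eqref{eq:b}. Under any other weights it is larger by at most $7k\sqrt{S\log S}$. So the suggestion of \cite{JMR} that equal weights maximize this mean is correct to first order whenever $k=o(\sqrt{S\log S})$.

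\subsection*{The error term is still large at current sample sizes.}
For $S=5000$ and $k=63$, the bound \eqref{eq:finer} is about $1130$, while $A(S,k)$ is about $156$. At this scale the theorem guarantees substantial repetition on every graph, but less than the uniform model predicts and much less than is observed in \cite{CDD}.

\subsection*{The extremal samplers are artificial.}
The self-balancing sampler depends on $S$ and has very uneven weights. We do not claim that it arises from partitioning a graph. It shows that a first-order comparison with uniform weights for $S^{1/2+\varepsilon}\le k\le S$ must use some further property of the model. We have not determined the correct power of the logarithm in Theorem~\ref{thm:main}, nor the order of $A^*(S,k)$ well beyond the threshold.

\appendix

\section{Survival of ancestors in the self-balancing sampler}\label{app}

Throughout, $S$ exceeds a suitable absolute constant, and $a=b\pm d$ means $|a-b|\le d$. We use the unnormalized particle measures of \cite{DM}. Count time from the start of a cycle, and let $N_t(y)$ be the number of nodes of type $y$ in generation $t$. Define \emph{masses} by $X_0=N_0/S$ and
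\[
q_t(y)=\sum_xX_{t-1}(x)Q_t(x,y),\qquad W_t=\sum_yq_t(y),\qquad X_t(y)=\frac{W_t}S\,N_t(y).
\]
Thus each node of generation $t$ has mass $W_t/S$, and the total mass is $W_t$. If the run dies, all later masses are zero. Both $q_t$ and $W_t$ are determined by the past. Given the past, and when $W_t>0$, the count $N_t(y)$ is binomial with parameters $S$ and $q_t(y)/W_t$. So $X_t$ has conditional mean $q_t$, and
\begin{equation}\label{eq:unbiased}
\E[X_t\mid X_0]=X_0Q_1\cdots Q_t.
\end{equation}

\begin{lemma}[Sampling error]\label{lem:drift}
Fix a type $y$, a time $s$, and numbers $U,V>0$ and $0<d\le2U$. With probability at least $1-2\exp(-d^2S/(4UV))$, the following holds for all $t>s$:
\[
\text{if}\quad\max_{s<j\le t}q_j(y)\le U\quad\text{and}\quad\sum_{s<j\le t}W_j\le V,\quad\text{then}\quad\Bigl|\sum_{s<j\le t}\bigl(X_j(y)-q_j(y)\bigr)\Bigr|\le d.
\]
\end{lemma}

\begin{proof}
The two conditions are determined before step $t$, so we may stop the sums just before one of them first fails. Let $|\theta|=dS/(2UV)$. At each step $j$ before stopping, $z=\theta W_j/S$ satisfies $|z|\le1$, so $e^z-1-z\le z^2$. If $\nu$ is the conditional mean of $N_j(y)$, then
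\[
\E\bigl[e^{\theta(X_j(y)-q_j(y))}\mid\text{past}\bigr]\le e^{\nu(e^z-1-z)}\le e^{\theta^2q_j(y)W_j/S}.
\]
Hence the stopped process $\exp\bigl(\theta\sum_j(X_j(y)-q_j(y))-\theta^2\sum_jq_j(y)W_j/S\bigr)$ is a nonnegative supermartingale. By the maximal inequality, a deviation of more than $d$ in the direction of $\theta$ has probability at most $\exp(-|\theta|d+\theta^2UV/S)=\exp(-d^2S/(4UV))$. Add the bounds for the two signs of $\theta$.
\end{proof}

Call a generation \emph{balanced} if it contains only the types $0,1,\dots,m$, and each color has between $uS/2$ and $2uS$ nodes.

\begin{lemma}[One cycle]\label{lem:cycle}
Started from any balanced generation, a cycle ends in a balanced generation with probability at least $1-7m^2L^6/S$.
\end{lemma}

\begin{proof}
Write $X_0(i)=ux_i$, so that $x_i\in[1/2,2]$ and $X_0(0)\in[1-2\eta,1]$. Since $2\ell+3\le L$, the working phase has at most $mL^2$ steps, and the whole cycle has at most $S$ steps.

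\emph{Step 1: a likely event.} We realize each emit step using a fresh uniform variable $\xi\in[0,1]$. If $\pi$ is the conditional probability that the step produces no signal, then it produces none exactly when $\xi\le\pi$. The generation is then drawn from its conditional law given that outcome.

Call a trial \emph{silent} if it produces no signal. Call it \emph{$z$-quiet} if the variable used in emit$(j)$ is at most $\exp(-2^{-j}z)$ for every $j\le\ell$. For fixed $z>0$, different trials are $z$-quiet independently, each with probability $\exp(-(1-2^{-\ell})z)$. Put $z_i^+=x_i+40\eta$ and $z_i^-=x_i-40\eta$. Consider the following events.
\begin{enumerate}
\item[(a)] The sum of $W_t$ over the working phase is at most $B$.
\item[(b)] For every starting time $s$ in the cycle, the conclusion of Lemma~\ref{lem:drift} holds with
\[
(U,V,d)=\begin{cases}(2,\,3B,\,\eta)&\text{for the reservoir},\\ (8u,\,3B,\,\eta u)&\text{for each color and for the bank},\\ (4h,\,2L,\,\eta h)&\text{for the probes}.\end{cases}
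\]
\item[(c)] Every emit step in which the conditional mean number of signals is at least $L/12$ produces a signal.
\item[(d)] For each $i$ and each $z\in\{z_i^-,z_i^+\}$, the fraction of $z$-quiet trials in block $i$ is within $\eta$ of its mean.
\end{enumerate}

In (b), each exponent $d^2S/(4UV)$ is at least $\eta^3L/96\ge100\log S$. A given step violates (c) with probability at most $e^{-L/12}$. By Hoeffding's inequality, a given condition in (d) fails with probability at most $2e^{-2\eta^2L}$. There are at most $S^2$ conditions in all, so (b)--(d) hold except with probability at most $1/S$.

For (a) we use \eqref{eq:unbiased}. The expected mass of the reservoir is at most $1$. The expected mass of color $i$ is $ux_i$ before its replacement and $eux_i$ afterward. During block $i$, the expected masses of the bank, the probes and the signals are at most $eux_i$, $hx_i$ and $x_i/S$. Filler is present only after a step flood$(j)$, when its expected mass is
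\[
hx_i\cdot2^{-j}L^{-2}\cdot SR_j=L^3x_i.
\]
Hence $\E[W_t]\le3L^3$. By Markov's inequality, (a) fails with probability at most $3mL^5/B\le6m^2L^6/S$.

It remains to show that (a)--(d) force the last generation of the cycle to be balanced. The rest of the proof is deterministic.

\emph{Step 2: the core types.} The \emph{core} consists of the reservoir, the colors and the bank. In this step we consider times $t$ with $W_1+\dots+W_t\le3B$. By (a), these include the whole working phase. For the reservoir, and for a color that has not yet been replaced, we have $q_t(y)=X_{t-1}(y)$. The sums in (b) telescope, and induction on $t$ gives
\[
X_t(0)=X_0(0)\pm\eta,\qquad X_t(i)=u(x_i\pm\eta)\quad\text{before replace}(i).
\]

The \emph{deposit} of a trial that closes at step $t$ is $\frac{eu}{Lh}X_{t-1}(\pr)$. Call a trial for color $i$ \emph{regular} if either it is silent and its deposit is $\frac{eu}L(x_i\pm2\eta)$, or it is not silent and its deposit is zero.

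Suppose that all trials closed so far are regular. Then the deposits made in any block total less than $6u$. The bank is empty at the start of a block. Until the replacement step, $q_t(\bk)$ equals $X_{t-1}(\bk)$ plus any deposit made at step $t$. By (b) and induction on $t$, the bank's mass stays within $\eta u$ of the sum of the deposits made so far in the block. At replace$(i)$ we have $q_t(i)=X_{t-1}(\bk)$. Another application of (b) shows that, from then on,
\begin{equation}\label{eq:after}
X_t(i)=(\text{sum of the deposits in block }i)\pm2\eta u.
\end{equation}
In particular, each color and the bank have mass at most $7u$. So, as long as all closed trials are regular,
\begin{equation}\label{eq:core}
\text{the total mass of the core is }1\pm15\eta.
\end{equation}

\emph{Step 3: every trial is regular.} Consider a trial for color $i$, and assume that all earlier trials are regular. Then \eqref{eq:core} holds at all times before its closing step. No probes, signals or filler are present when it starts. In its open, emit and flood steps, $W_t$ is the core mass at time $t-1$ plus $q_t(\pr)+q_t(\sg)+q_t(\fl)$.

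The opening step has $q_t(\pr)=h(x_i\pm\eta)$, and the emit and flood steps have $q_t(\pr)=X_{t-1}(\pr)$. Consider the steps up to and including the first one that produces a signal, or through flood$(\ell)$ if the trial is silent. There are at most $L$ of these steps, and in each of them $q_t(\fl)=0$ and $q_t(\sg)\le q_t(\pr)$. Since $8h\le\eta$, induction on $t$ using (b) gives
\begin{equation}\label{eq:probe}
q_t(\pr)\le4h,\qquad W_t=1\pm16\eta,\qquad X_t(\pr)=h(x_i\pm2\eta)
\end{equation}
at all of them. In particular, a silent trial is regular.

Now suppose that step $t$ is emit$(j)$ and produces a signal, not necessarily the first of the trial. We have $W_t\ge1/2$ by \eqref{eq:core}, and $X_t(\sg)\ge W_t/S$. Therefore
\[
W_{t+1}\ge SR_jX_t(\sg)\ge R_j/2.
\]
Since $R_\ell/2>S/4>B$, event (a) forces $j<\ell$.

If generation $t+1$ contains a probe, then $Y:=X_{t+1}(\pr)\ge R_j/(2S)$. The next step is emit$(j+1)$, and $W_{t+2}\le2+2Y$. The function $Y/(2+2Y)$ is increasing, and $R_j/(2S)\le1/2$. So the conditional mean number of signals at that step is at least
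\[
S\,2^{-j-1}L^{-2}\,\frac Y{2+2Y}\ge S\,2^{-j-1}L^{-2}\,\frac{R_j}{6S}=\frac L{12}.
\]
By (c), emit$(j+1)$ also produces a signal. Thus, after the first signal, every emit step produces a signal for as long as probes remain. But emit$(\ell)$ cannot produce one. The probes must therefore die out in some flood step, and the deposit is zero. This shows that the trial is regular, and by induction all trials are.

\emph{Step 4: counting silent trials.} Suppose step $t$ is emit$(j)$ in a trial for color $i$ that has produced no signal so far. By \eqref{eq:probe}, the conditional mean number of signals is
\[
\nu=2^{-j}\,\frac{X_{t-1}(\pr)}{hW_t}=2^{-j}(x_i\pm35\eta).
\]
The probability of no signal is $\pi=(1-\nu/S)^S$, which lies between $e^{-\nu-\nu^2/S}$ and $e^{-\nu}$. For large $S$, this gives
\[
\exp(-2^{-j}z_i^+)\le\pi\le\exp(-2^{-j}z_i^-).
\]
So every $z_i^+$-quiet trial is silent, and every silent trial is $z_i^-$-quiet. Since $3\cdot2^{-\ell}\le\eta$, event (d) shows that the fraction of silent trials in block $i$ is $\phi_i=e^{-x_i}\pm42\eta$.

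\emph{Step 5: the end of the cycle.} After the working phase only the types $0,\dots,m$ are present, and their total mass is $W=1\pm15\eta$. Each of the $B$ default steps has $W_t=W\le2$. So the sum of $W_t$ over the cycle is at most $3B$, and Step 2 applies through the end of the cycle. By \eqref{eq:after}, the final mass of color $i$, divided by $u$, is
\[
e\phi_i(x_i\pm2\eta)\pm2\eta=x_ie^{1-x_i}\pm240\eta.
\]
For $x\in[1/2,2]$ we have $2/e\le xe^{1-x}\le1$. Dividing by $W$, we find that each color ends with between $0.7uS$ and $1.1uS$ nodes. The last generation is balanced.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Since $uS\ge\eta\sqrt S$, Chernoff's bound shows that generation $0$ is balanced except with probability at most $2me^{-uS/8}\le1/S$. The first $n$ steps are covered by $\lceil n/B\rceil\le1+2nmL/S$ cycles. By Lemma~\ref{lem:cycle} and the Markov property, the generation at the end of these cycles is balanced except with probability at most
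\[
\frac1S+\frac{7m^2L^6}S+\frac{14nm^3L^7}{S^2}.
\]

Probes are cleared at every closing step, and the bank is cleared at every replacement. So all probes and bank nodes present during block $i$ descend from nodes of color $i$. It follows that a node of type $i\in\{0,\dots,m\}$ at the end of a cycle descends from a node of type $i$ in generation $0$. A balanced generation contains all $m+1$ of these types, so it has at least $m+1$ ancestors in generation $0$. Since $A_n$ is non-increasing in $n$ and $L=O(\log S)$, the proposition follows.
\end{proof}

\end{document}
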